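# The price of not knowing the loss in prediction via a smooth conditional density

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithms, what is lost when all predictions are read off one conditional density estimate, computed before the loss function is known. The covariate is real with an arbitrary continuous law, and the response lies in $[0,1]$. The conditional density is bounded below, $s$-Hölder in the quantile of the covariate ($s\ge1$) and $t$-Hölder in the response. Each loss is compared with its own minimax regret, taken over an arbitrarily small fixed enlargement of the model.

Suppose that the difference between the losses of any two actions has at most $k$ monotone pieces. The best possible ratio is then $\min(k,N)^{2s/(2s+1)}$ up to logarithms, where $N=n^{s/(2st+s+t)}$, and one estimator attains it for all $k$. This estimator is thus nearly minimax at once for means, quantiles, modes, predictive intervals and every other loss with bounded $k$. For unrestricted losses at a fixed covariate value we find the exact order of the ratio, which is $n^{2/15}$ when $s=t=2$.

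**Key Words:** Nonparametric prediction, Conditional density estimation, Quantile transform, Plug-in property, Minimax regret, Conditional mode, Predictive sets.

## 1 Introduction

Consider a pair $(X,Y)$ of real random variables, a training sample of size $n$, and a new value $x$ of $X$. Can one estimate of the conditional density $f(y|x)$ serve everybody who has to predict $Y$? In the decision theory of Wald [22], each user has a set of actions and a loss $L$, and an action $a$ is judged by its regret

$$E[L(a,Y)|X=x]-\inf_{a'}E[L(a',Y)|X=x]. \tag{1}$$

A statistician who knows $L$ can design a predictor for it and reach the minimax regret $R_n^*(L)$. Faugeras [8] recommends estimating $f(y|x)$ first and deriving the point and set predictors afterwards. He proves the uniform rate $(\ln n/n)^{1/3}$ for the quantile-copula estimator of [7], and uses it to study the consistency of the conditional mode and of level sets. This leaves open whether the detour through the density costs anything.

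A simple example shows why it might. If $f$ is twice differentiable, the conditional mean can be estimated at the rate $n^{-2/5}$, but the density only at the rate $n^{-1/3}$. A kernel estimator tuned for the density has a smoothing bias in $x$ which integration in $y$ does not remove, while a smaller bandwidth adds noise to the peaks. Two given users can be reconciled by hand. However, there are infinitely many losses, and for most of them the minimax regret is not even known.

We show that the cost is governed by one integer. Say that a loss has *order at most $k$* if every difference $L(a,\cdot)-L(a',\cdot)$ has at most $k$ monotone pieces. Let $\Pi_n(k)$ be the smallest factor within which a single density estimator can match $R_n^*(L)$ for all such losses. For positive Hölder densities as in Assumption A below, with $R_n^*(L)$ computed over a slightly larger class, we prove that

$$\frac{c\,(k\wedge N)^{2\beta}}{\ln^2 n}\le\Pi_n(k)\le C\min\big(k^{2\beta}\ln^3n,\;N^{2\beta}\big),\qquad \beta=\frac{s}{2s+1},\quad N=n^{\frac{\beta}{t+\beta}}. \tag{2}$$

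This holds whatever the law of the new covariate, even if it sits far from the data. At a fixed $x$ the logarithm on the left disappears. No convexity, curvature or margin condition is put on the loss. The recommendation of [8] is therefore justified, up to logarithms, for all losses of bounded order. For arbitrary losses it costs a power of $n$, whichever estimator is used.

The closest earlier work is of three kinds.

- Bickel and Ritov [2] introduced the plug-in property, under which a rate-optimal density estimator also estimates functionals efficiently. They showed that it cannot hold for all bounded linear functionals. Giné and Nickl [9] estimate a density and its distribution function optimally at once.
- Omniprediction [11, 12, 13] provides one forecast with a common additive error over a family of losses. A comparison with the minimax regret of *each* loss was recently obtained in [16], for online forecasting of $K$ outcomes, up to a factor $K\log T$. Such a factor gives no bound for a continuous response.
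- Ohn [18] obtains highest-density regions whose coverage error has the regression rate, by adding a calibration stage designed for that purpose.

To our knowledge, neither bound in (2) was known. Our benchmark rests on a two-point modulus, an idea due to Donoho and Liu [5] for linear functionals and used for optimization in [1]. The main new step is a one-sided modification of the estimation error (Proposition 6.3). It removes most of the error without repairing a given wrong decision.

Section 2 defines the estimator and gives its uniform rates. Section 3 proves the upper bound in (2), together with a version for unknown smoothness, and section 4 proves the lower bound. Section 5 applies the results to point and interval prediction. Three technical propositions are proved in the appendix, section 6.

## 2 A multiscale conditional density estimator

### 2.1 Notation and assumptions

For $t>0$, put $r=\lceil t\rceil-1$ and $[\varphi]_t=\sup_{y\ne y'}|\varphi^{(r)}(y)-\varphi^{(r)}(y')|/|y-y'|^{t-r}$. Fix $s\ge1$, $t>0$, $0<\kappa<1$ and $M>0$.

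Let $\mathcal D(\kappa,M)$ be the set of probability densities $p$ on $[0,1]$ with $p\ge\kappa$ and $[p]_t\le M$. It is convex and compact in $C[0,1]$. Let $\mathcal Q(\kappa,M)$ be the set of functions $q$ on $[0,1]^2$ with $q(u,\cdot)\in\mathcal D(\kappa,M)$ for all $u$ and $[q(\cdot,y)]_s\le M$ for all $y$.

**Assumption A**

(i) The pairs $(X_i,Y_i)$ are i.i.d., $Y\in[0,1]$, and the c.d.f. $F$ of $X$ is continuous.

(ii) $f(y|x)=q(F(x),y)$ for some $q\in\mathcal Q(\kappa,M)$.

The quantile-copula representation of [7] reads $q(u,y)=g(y)\,c_{XY}(u,G(y))$, where $g$ and $G$ are the density and c.d.f. of $Y$, and $c_{XY}$ is the copula density. If $g$ and $c_{XY}$ are positive and twice continuously differentiable on $[0,1]$ and $[0,1]^2$, then (ii) holds with $s=t=2$.

Fix also $0<\kappa'<\kappa$ and $M'>M$, as close to $\kappa$ and $M$ as one wishes, and write

$$\mathcal Q=\mathcal Q(\kappa,M),\quad \mathcal Q'=\mathcal Q(\kappa',M'),\quad \mathcal D=\mathcal D(\kappa,M),\quad \mathcal D''=\mathcal D\Big(\frac{\kappa+\kappa'}2,\frac{M+M'}2\Big).$$

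The numbers $\beta$ and $N$ are those of (2). They satisfy $1/\beta=2+1/s$ and $N^{-t}=(N/n)^\beta$.

Throughout, $n\ge n_0$. The threshold $n_0$ and the positive constants $c,C$ depend only on $s,t,\kappa,M,\kappa',M'$ and on the integer $\bar s$ below. They never depend on $F$, $x$, $k$, the loss, or the law of the new covariate.

### 2.2 Definition of the estimator

We smooth in the ranks of $X$, as in Stute [20], so that no estimate of the design density is needed. Fix $x$ and an integer $\bar s\ge s$, and let $F_n$ be the empirical c.d.f. of $X$. If $F_n(x)\le1/2$, let $Y_{[1]},Y_{[2]},\dots$ be the responses attached to the successive observations to the right of $x$. Otherwise use those to the left.

For $\bar s<m\le n/2$, let $\omega_1,\dots,\omega_m$ be the weights which give the value at $0$ of a least squares polynomial of degree $\bar s$ fitted at the points $i/m$. Then

$$\sum_i\omega_i=1,\qquad\sum_i\omega_i\,i^j=0\quad(1\le j\le\bar s),\qquad|\omega_i|\le C/m.$$

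The last bound holds because the normalized Gram matrices are invertible and converge to a Hilbert matrix. We estimate $\int T(y)f(y|x)dy$ by $\hat T_m=\sum_i\omega_iT(Y_{[i]})$.

Suppose that $|T|\le1$, $\int|T|\le w\le1$ and $1\le\lambda\le nw$. Write $\hat T^\lambda$ for $\hat T_m$ with $m=\lfloor\frac n2(\lambda/(nw))^{1/(2s+1)}\rfloor$. Proposition 6.1, applied with $z\lambda$ in place of $\lambda$, gives

$$P\Big(\Big|\hat T^\lambda-\int Tf(\cdot|x)\Big|>Czw\Big(\frac\lambda{nw}\Big)^\beta\Big)\le4e^{-z\lambda},\qquad z\ge1. \tag{3}$$

Let $b_0$ be the power of $2$ in $(1/(2N),1/N]$. Let $\mathcal I$ be the set of dyadic subintervals of $[0,1]$ of length at least $b_0$, and $\mathcal I_0$ the set of those of length $b_0$. Write $\hat P^\lambda(I)$ for $\hat T^\lambda$ with $T=\mathbb I_I$ and $w=|I|$. For a density $p$, put

$$Z_\lambda(p,I)=\frac{\big|\int_Ip-\hat P^\lambda(I)\big|}{(\lambda/n)^\beta|I|^{1-\beta}},\qquad \Psi(p)=\max_{I\in\mathcal I}Z_{\ln n}(p,I)+\Big(b_0\sum_{I\in\mathcal I_0}Z_1(p,I)^{2/\beta}\Big)^{\beta/2}.$$

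**Definition 2.1.** *The estimator $\hat f(\cdot|x)$ is a measurable minimizer of the continuous convex function $\Psi$ over $\mathcal D$.*

Multiscale fitting of this kind goes back to Nemirovski [17]. Here each interval of responses has its own bandwidth in the covariate. The estimator uses $s,t,\kappa,M$, but not $F$.

### 2.3 Uniform consistency results

**Definition 2.2.** *For $\lambda\ge1$, a function $e$ is $\lambda$-accurate if $|\int_Je|\le(\lambda/n)^\beta|J|^{1-\beta}$ for every interval $J\subset[0,1]$.*

Put $b=(\lambda/n)^{\beta/(t+\beta)}$. The averages of a $\lambda$-accurate function over intervals of length $b$ are bounded by $b^t$. If $b\le1/(r+1)$, inequality (12) of the appendix therefore gives

$$\|e\|_\infty\le C(1+[e]_t)\,b^t. \tag{4}$$

For a difference of two members of $\mathcal D$, (4) holds for larger $b$ as well, because $\mathcal D$ is bounded.

**Theorem 2.1.** *Let Assumption A hold, let $x\in\mathbb R$, and put $e=\hat f(\cdot|x)-f(\cdot|x)$. There is a random variable $\zeta=\zeta(x)\ge1$, each moment of which is bounded uniformly in $n,x,F$ and $q$, such that $e$ is $\lambda$-accurate with $\lambda=(C\zeta)^{1/\beta}\ln n$, and*

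$$\Big(b_0\sum_{I\in\mathcal I_0}\Big|\frac1{b_0}\int_Ie\Big|^{2/\beta}\Big)^{\beta/2}\le C\zeta\,b_0^t. \tag{5}$$

*In particular, $\|e\|_\infty\le C\zeta\,r_n$, where $r_n=(\ln n/n)^{t\beta/(t+\beta)}$.*

*Proof.* Take $\zeta=1+2\Psi(f(\cdot|x))$. Its moments are bounded by (3), with a union bound over at most $4N$ intervals for the first term of $\Psi$ and Jensen's inequality for the second.

Since $\Psi(\hat f)\le\Psi(f)$, the triangle inequality gives (5). It also gives $|\int_Ie|\le\zeta(\ln n/n)^\beta|I|^{1-\beta}$ for $I\in\mathcal I$. By (12), $\|e\|_\infty\le C\zeta(\ln n/(nb_0))^\beta$. Hence the same bound on $|\int_Je|$ holds, up to a constant, for every interval $J$ of length at most $b_0$.

Any interval is the union of at most two such short intervals and at most two members of $\mathcal I$ of each length. Summing a geometric series proves accuracy. The last assertion follows from (4). □

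For $s=t=2$, $r_n=(\ln n/n)^{1/3}$ is the rate of [8]. The additional information is that the error cancels over long intervals.

## 3 Prediction under an arbitrary loss

### 3.1 Construction of the plug-in predictor

To include the mode, we let a loss be a family $(L_a)$ of finite signed measures on $[0,1]$. An ordinary loss corresponds to $L_a(dy)=L(a,y)dy$, and the mode to $L_a=-\delta_a$. For a continuous function $p$, put

$$L(a,p)=\int p\,dL_a,\qquad H(p)=\inf_aL(a,p),\qquad\rho(a,p)=L(a,p)-H(p).$$

Thus $H$ is concave, and $\rho(a,f(\cdot|x))$ is the regret (1).

**Assumption B**

(i) The total variations of the $L_a$ are bounded, and $L(a,p)$ is measurable in $a$. For continuous densities $p$, the infimum is attained at an action $a(p)$ which depends measurably on $p$.

(ii) The loss has order at most $k$. This means that, for all $a,a'$, there are points $0=y_0<\dots<y_j=1$ with $j\le k$ such that $L_a-L_{a'}$ has a monotone density on each open interval $(y_{i-1},y_i)$.

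The points may depend on $a,a'$ and may carry atoms. The value $k=\infty$ means that (ii) is dropped. The bound in (i) enters none of our constants.

Let $\nu$ be the law of the new covariate. It is an arbitrary probability on $\mathbb R$: the choice $\nu=\delta_x$ gives prediction at a point, and $\nu=dF$ gives the usual integrated risk. For a possibly randomized predictor $\tilde a$, set

$$R(\tilde a,q)=E\int\rho\big(\tilde a(x),q(F(x),\cdot)\big)\,\nu(dx),\qquad R_n^*(L)=\inf_{\tilde a}\sup_{q\in\mathcal Q'}R(\tilde a,q).$$

The predictors in this infimum may use $L$, $F$ and $\nu$.

**Definition 3.1.** *The plug-in predictor of an estimator $\tilde f$, whose values are continuous densities, is $x\mapsto a(\tilde f(\cdot|x))$. The price $\Pi_n(k)$ is the infimum of the numbers $\Pi$ for which some estimator $\tilde f$ satisfies*

$$\sup_{q\in\mathcal Q}R\big(a(\tilde f),q\big)\le\Pi\,R_n^*(L)\quad\text{for every loss satisfying Assumption B.}$$

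Remark 4.1 explains why $\mathcal Q'$ is taken larger than $\mathcal Q$.

### 3.2 A modulus for the difficulty of a loss

For a function $v$ with $\int v=0$, define

$$\langle v\rangle=[v]_t+\|v\|_\infty+\big(n\|v\|_2^2\,\|v\|_\infty^{1/s}\big)^\beta,\qquad\Gamma(p,v)=2H(p)-H(p+v)-H(p-v).$$

The size $\langle v\rangle$ is positively homogeneous, and $\Gamma(p,\cdot)$ is convex. For a constant $c_0\in(0,1]$, put

$$\Omega_n(L)=\sup\Big\{\Gamma(p,v):\ p\in\mathcal D'',\ \int v=0,\ \langle v\rangle\le c_0\Big\}.$$

**Proposition 3.1.** *If $c_0$ is small enough, then $\Omega_n(L)\le8R_n^*(L)$ for every loss satisfying B(i), every continuous $F$ and every $\nu$.*

*Proof.* We use Assouad's method, see [21]. Let $K$ be a smooth function with support in $(0,1)$, with $0\le K\le1$ and $K=1$ on $[1/4,3/4]$. Given $p$ and $v\ne0$ as in the definition of $\Omega_n$, put $h=C_1\|v\|_\infty^{1/s}$ and $K_l(u)=K((u-u_*)/h-l)$ for $l\in\mathbb Z$.

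Call $u_*+h[l+1/4,l+3/4]$ the $l$th plateau. By averaging over $u_*\in[0,h]$, we can choose $u_*$ so that $F(x)$ lies in a plateau with $\nu$-probability at least $1/2$. For signs $\sigma_l$, let

$$q_\sigma(u,y)=p(y)+v(y)\sum_l\sigma_lK_l(u).$$

Take $C_1$ large, so that $[q_\sigma(\cdot,y)]_s\le M'$. For small $c_0$ we then have $q_\sigma\in\mathcal Q'$.

Changing one sign moves the law of the sample by at most $4nh\|v\|_2^2/\kappa'\le Cc_0^{1/\beta}$ in Kullback–Leibler divergence. For small $c_0$, the total variation distance is thus at most $1/2$.

If $F(x)$ is in the $l$th plateau, the density at $x$ is $p+\sigma_lv$. Every action satisfies $\rho(a,p+v)+\rho(a,p-v)\ge\Gamma(p,v)$. So the expected regret at $x$ of any predictor, averaged over $\sigma$, is at least $\Gamma(p,v)/4$. It remains to integrate over $x$. □

We fix such a $c_0$. The next lemma shows that a costly mistake forces $\Omega_n(L)$ to be large, provided that a small perturbation of the density explains the mistake.

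**Lemma 3.2.** *Let $p\in\mathcal D$, $a=a(p)$ and $0<\eta\le1$. Let $\Delta=\sum_jv_j$ be a finite sum with $\int v_j=0$, and put $S=1+\sum_j\langle v_j\rangle$. Suppose that $p+(1+\eta)\Delta\in\mathcal D''$. Then every action $a'$ with $L(a',p+\Delta)\le L(a,p+\Delta)$ satisfies*

$$\rho(a',p)\le C\eta^{-1}S^2\,\Omega_n(L).$$

*Proof.* Put $i_*=\lceil2S/c_0\rceil$, $v=(1+\eta)\Delta/i_*$ and $p_i=p+iv$. By homogeneity, $v$ is a convex combination of $0$ and of multiples of the $v_j$ of size at most $c_0$, with weights $1/S$ and $\langle v_j\rangle/S$. For $0\le i\le i_*$ we have $p_i\in\mathcal D''$, so convexity gives $\Gamma(p_i,v)\le\Omega_n(L)$.

The sequence $\phi(i)=\rho(a,p_i)$ is nonnegative, vanishes at $0$, and satisfies

$$\phi(i+1)-2\phi(i)+\phi(i-1)=\Gamma(p_i,v).$$

Since $\phi(-1)\ge0$, we get $\phi(1)\le\Omega_n(L)$, and then $\phi(i_*)\le i_*^2\,\Omega_n(L)$.

On the other hand, $p_{i_*}=(1+\eta)(p+\Delta)-\eta p$. Hence

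$$\phi(i_*)\ge L(a,p_{i_*})-L(a',p_{i_*})\ge\eta\,\rho(a',p).\qquad\square$$

### 3.3 Asymptotic properties of the plug-in predictor

**Theorem 3.3.** *Let Assumption A hold, and let $\hat a(x)=a(\hat f(\cdot|x))$. For each $x$, simultaneously for all $k\in\{1,2,\dots,\infty\}$ and all losses satisfying Assumption B,*

$$\rho\big(\hat a(x),f(\cdot|x)\big)\le C\zeta(x)^4\min\big(k^{2\beta}\ln^3n,\,N^{2\beta}\big)\,\Omega_n(L). \tag{6}$$

*Consequently, for every $\nu$,*

$$\sup_{q\in\mathcal Q}R(\hat a,q)\le C\min\big(k^{2\beta}\ln^3n,\,N^{2\beta}\big)\,R_n^*(L).$$

*Proof.* Put $p=f(\cdot|x)$, $e=\hat f(\cdot|x)-p$ and $\ell=L_{\hat a(x)}-L_{a(p)}$. By the definition of $\hat a$, we have $\int(p+e)\,d\ell\le0$.

*The bound in $k$.* Let $k<\infty$ and let $e$ be $\lambda$-accurate. Proposition 6.3 provides a function $\Delta$ with $\int(p+\Delta)d\ell\le0$ to which Lemma 3.2 applies, with a constant $\eta$ and with $S\le C(\lambda k)^\beta\ln n$. Therefore

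$$\rho(\hat a(x),p)\le C(\lambda k)^{2\beta}\,(\ln n)^2\,\Omega_n(L). \tag{7}$$

Now insert the value of $\lambda$ from Theorem 2.1 and use $2\beta<1$.

*The bound in $N$.* Take $\Delta=e$. For a small constant $\eta$, the function $p+(1+\eta)e=\hat f(\cdot|x)+\eta e$ belongs to $\mathcal D''$.

Apply Proposition 6.2, in its notation, with $b=b_0$ and $z_I=\max(1,b_0^{-t}\sup_{I^+}|e|)$. Here $nb_0^{1+t/\beta}\le1$. By (12) and (5),

$$b_0\sum_Iz_I^{2/\beta}\le(C\zeta)^{2/\beta}.$$

Only classes with $j\ge0$ occur, and $n_j\le2N(C\zeta2^{-j})^{2/\beta}$. It follows that

$$S\le C\sum_{j\ge0}2^jn_j^\beta\le C\zeta^2N^\beta.$$

Lemma 3.2 completes the proof of (6). The last assertion follows from the moment bound on $\zeta$ and Proposition 3.1. □

**Remark 3.1.** For a loss of bounded order, the minimax regret over $\mathcal Q$ is at most $C\Omega_n(L)\ln^3n$, and that over $\mathcal Q'$ is at least $\Omega_n(L)/8$. In this sense the second differences of the Bayes risk determine the difficulty of every such problem, whatever $F$ and $\nu$ may be.

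**Remark 3.2.** The comparison is local. The densities $p_i$ used in the proof lie within $C\zeta r_n$ of $f(\cdot|x)$ in the supremum norm. Also, (12) gives $\|v\|_\infty\le C(\sqrt N\|v\|_2+N^{-t}[v]_t)$, so $\langle v\rangle\le c_0$ implies $\|v\|_\infty\le CN^{-t}$.

Hence $\Omega_n(L)$ may be replaced in (6) by the minimax regret over those $q\in\mathcal Q'$ all of whose sections $q(u,\cdot)$ lie within $C\zeta r_n$ of $f(\cdot|x)$. If a problem is easier near the true density, the plug-in predictor benefits automatically.

### 3.4 A version for unknown smoothness

Inequality (7) holds for any accurate estimate with values in $\mathcal D$. This allows an explicit adaptive estimator, at the cost of a larger $M'$.

**Theorem 3.4.** *Fix an integer $\bar s\ge1$. There is an estimator $\tilde f$, depending on no other parameter, with the following property. Let Assumption A hold with $1\le s\le\bar s$ and a non-integer $t<\bar s$. Let $M'>C_0(1+M)$, where $C_0$ depends only on $t$ and $\bar s$. Then for each $x$, with probability at least $1-n^{-2}$,*

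$$\rho\big(a(\tilde f(\cdot|x)),f(\cdot|x)\big)\le Ck^{2\beta}(\ln n)^4\,R_n^*(L)$$

*simultaneously for all finite $k$ and all losses satisfying Assumption B.*

*Proof.* Take an orthonormal wavelet basis $(\psi_{jl})$ of $L^2[0,1]$ of regularity larger than $\bar s$, counting the scaling functions as the first level. We use the following facts, see [3] and [10, section 4.3].

- At level $j$ the functions are bounded by $C2^{j/2}$, and are supported in intervals of length $C2^{-j}$ with bounded overlap.
- Beyond the first level they integrate to zero.
- For non-integer $t<\bar s$, the norm $\|\varphi\|_\infty+[\varphi]_t$ is equivalent to $\sup_{j,l}2^{j(t+1/2)}|\int\varphi\psi_{jl}|$.

Fix $(j,l)$, and put $\theta(u)=\int\psi_{jl}\,q(u,\cdot)$ and $\theta=\theta(F(x))$. If $2^j>n/\ln^2n$, estimate $\theta$ by $\tilde\theta=0$.

Otherwise let $m$ range over the powers of $2$ in $[2^j\ln n,\,n/2]$, and put $\hat\theta_m=\sum_i\omega_i\psi_{jl}(Y_{[i]})$ and $\tau_m=(\ln n)/\sqrt m$. Following Lepski's method [14], let $\hat m$ be the largest $m$ such that $|\hat\theta_m-\hat\theta_{m'}|\le4\tau_{m'}$ for all $m'\le m$. As in [4], apply soft thresholding:

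$$\tilde\theta=\operatorname{sign}(\hat\theta_{\hat m})\,\big(|\hat\theta_{\hat m}|-\tau_{\hat m}\big)_+ .$$

Let $\tilde f(\cdot|x)$ be the resulting series, plus the constant which makes its integral one. If this function takes negative values, use the uniform density instead.

Apply Proposition 6.1 to $T=c2^{-j/2}\psi_{jl}$, with $w=2^{-j}$ and $\lambda=5\ln n$, and take a union bound. With probability at least $1-n^{-2}$, we have for all $j,l,m$

$$|\hat\theta_m-\bar\theta_m|\le\tau_m,\qquad|\bar\theta_m-\theta|\le C2^{-j/2}(m/n)^s,\qquad|\bar\theta_m|\le\sum_i|\omega_i|\ \sup_u|\theta(u)|,$$

where $\bar\theta_m$ is the corresponding multiple of $\bar T_m$. We work on this event.

Since $|\tilde\theta|\le|\bar\theta_{\hat m}|$ and $\|q\|_\infty\le C_t(1+M)$, the norm equivalence gives $[\tilde f(\cdot|x)]_t\le C_0(1+M)$. We may take $C_0\ge1$.

Let $m_*$ be the largest $m$ for which the bias bound is at most $\tau_m$. It is of order $n(2^j\ln^2n/n)^{1/(2s+1)}$. For $m\le m_*$ we have $|\hat\theta_m-\theta|\le2\tau_m$. Thus $\hat m\ge m_*$, and

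$$|\tilde\theta-\theta|\le7\tau_{m_*}\le C2^{-j/2}\big(2^j\ln^2n/n\big)^\beta.$$

The final bound also holds at the discarded levels, where $|\theta|\le C2^{-j/2}$.

For any interval $J$, the first two facts give $\sum_l|\int_J\psi_{jl}|\le C2^{j/2}\min(|J|,2^{-j})$. Summing over $j$ shows that the error of the series is $C\ln^2n$-accurate. The added constant is then at most $C(\ln^2n/n)^\beta$ in absolute value, so it preserves this property.

By (4), the error tends to zero uniformly. Hence $f(\cdot|x)$ and $\tilde f(\cdot|x)$ both belong to $\mathcal D((\kappa+\kappa')/2,\,C_0(1+M))$. We conclude by (7) and Proposition 3.1, with this class in the role of $\mathcal D$. □

## 4 Lower bounds on the price

The next theorem applies to all estimators of the conditional law. They may be randomized, may know $F$ and $\nu$, and need not have a density. In particular it covers every Bayesian predictive distribution whose prior does not depend on the loss.

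**Theorem 4.1.** *Let $F$ be continuous, let $\nu$ be arbitrary, and let $k\in\{1,2,\dots,\infty\}$. For every estimator $\tilde f$ there is a bounded loss function satisfying Assumption B such that $\sup_{q\in\mathcal Q}R(a(\tilde f),q)$ is positive and at least*

$$c\,(k\wedge N)^{2\beta}(\ln n)^{-2}\,R_n^*(L).$$

*If $\nu$ is a point mass, the factor $(\ln n)^{-2}$ can be removed.*

*Proof.* The loss rewards estimating the contrast of the density with hidden sign patterns. It also offers bets which are unfavourable under every density of the model, and which an estimate will accept if it lies too far outside the model.

*The densities.* Let $\psi$ be the step function on $[0,1]$ with $r+2$ equal steps and values $(-1)^i\binom{r+1}i2^{-r-1}$, for $0\le i\le r+1$. It is orthogonal to the polynomials of degree at most $r$. Choose a smooth $\varphi$ with support in $(0,1)$ such that $\int\varphi=0$ and $\int\varphi\psi=1$. Extend both functions by zero.

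Let $N_1=\lceil\Lambda N\rceil$, where $\Lambda$ is a large constant chosen below, and let $k_1=\lfloor\min((k-1)/(r+2),N)\rfloor$. For $1\le i\le k_1$, put

$$\psi_i(y)=N_1\psi(N_1y-i+1),\qquad\varphi_i(y)=\varphi(N_1y-i+1).$$

Taylor's formula gives

$$\Big|\int\psi_i\,p\Big|\le\gamma:=M'N_1^{-t},\qquad p\in\mathcal D(\kappa',M'). \tag{8}$$

Take the functions $K_l$ from the proof of Proposition 3.1, now with $h=N_1^{-t/s}$. Keep only those whose plateau contains $F(x)$ with positive $\nu$-probability, and number them $1,\dots,D$. Then $D\le n$, and $D=1$ for a point mass.

Put $\xi=\max(2,\ln D)$, and let $\xi'$ be the conjugate exponent. We first assume that $k_1\ge C_2\xi$, for a large constant $C_2$. For $\sigma\in\{-1,1\}^{D\times k_1}$, let

$$q_\sigma(u,y)=1+\varepsilon\sum_{l,i}\sigma_{li}K_l(u)\varphi_i(y),\qquad\varepsilon=c_1N_1^{-t}.$$

For a small $c_1$ which does not depend on $\Lambda$, all the $q_\sigma$ belong to $\mathcal Q$. Changing one sign moves the law of the sample by at most $Cn\varepsilon^2h/N_1\le C/\Lambda$ in Kullback–Leibler divergence. The total variation distance is thus at most $C\Lambda^{-1/2}$, with $C$ independent of $\Lambda$.

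*The losses.* Put $T_l=k_1^{-1}\sum_i\sigma_{li}\psi_i$ and $T=(T_1,\dots,T_D)$. An action is a pair $(a,z)\in\mathbb R^D\times[-1,1]^{k_1}$, and

$$L^\sigma((a,z),y)=\|a\|_{\xi'}^2-2a\cdot T(y)+\sum_i\big(2\gamma|z_i|-z_i\psi_i(y)\big).$$

We restrict $a$ to a ball so large that the restriction never binds below. Differences of these losses are step functions with at most $(r+2)k_1+1\le k$ pieces.

For $\theta\in\mathbb R^D$, the function $a\mapsto\|a\|_{\xi'}^2-2a\cdot\theta$ has minimum $-\|\theta\|_\xi^2$. Its unique minimizer $A(\theta)$ has coordinates $\|\theta\|_\xi^{2-\xi}|\theta_l|^{\xi-2}\theta_l$, with $A(0)=0$. We shall use the inequality

$$\|\theta\|_\xi^2-\|\theta'\|_\xi^2-2A(\theta')\cdot(\theta-\theta')\le(\xi-1)\|\theta-\theta'\|_\xi^2, \tag{9}$$

valid for $\xi\ge2$, see [6].

*The regret when the loss is known.* By (8), $z=0$ is optimal throughout $\mathcal Q'$. Let $\theta=\int Tf(\cdot|x)$. Estimate $\theta_l$ by applying (3) to $(k_1/N_1)T_l$, with $w=k_1/N_1$ and $\lambda=\xi$. The estimate $\theta'$ satisfies

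$$\big(E|\theta'_l-\theta_l|^\xi\big)^{1/\xi}\le C\big(\xi N_1/(nk_1)\big)^\beta.$$

The regret of the action $(A(\theta'),0)$ is the left side of (9). Since $D^{1/\xi}\le e$, we obtain

$$R_n^*(L^\sigma)\le C\xi^2\,k_1^{-2\beta}N^{-2t}. \tag{10}$$

*The regret of the plug-in predictor.* Draw $\sigma$ uniformly, and draw the data from $q_\sigma$. Fix $x$ with $F(x)$ in the $l$th plateau. Let $\tilde d_i$ be the integral of $\psi_i$ under $\tilde f(\cdot|x)$, and let $d_i$ be its truncation to $[-2\gamma,2\gamma]$.

These statistics depend on $\sigma$ only through the data. The total variation bound therefore gives $E\sigma_{li}d_i\le C\gamma\Lambda^{-1/2}$. As $\gamma/\varepsilon=M'/c_1$, we can fix $\Lambda$ so that this is at most $\varepsilon/4$.

The variable $V=k_1^{-1}\sum_i\sigma_{li}d_i$ is at least $-2\gamma$ and has mean at most $\varepsilon/4$. By Markov's inequality, $P(V\le\varepsilon/2)\ge2c_2$ for a constant $c_2>0$.

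The true vector $\theta$ has $\theta_l=\varepsilon$. Each other coordinate is $\varepsilon$ times an average of $k_1$ independent signs. Let $\theta_{-l}$ be the vector of these other coordinates. Khintchine's inequality gives $E\|\theta_{-l}\|_\xi\le e\,\varepsilon\sqrt{\xi/k_1}$. So, for $C_2$ large, the event

$$\{V\le\varepsilon/2,\ \|\theta_{-l}\|_\xi\le\varepsilon/10\}$$

has probability at least $c_2$. On this event, let $(a,z)$ be any plug-in action. There are two cases.

- If some $|\tilde d_i|>2\gamma$, then $|z_i|=1$. By (8), the regret is at least $\gamma\ge\varepsilon^2$.
- Otherwise $a=A(\tilde\theta)$ for a vector $\tilde\theta$ with $\tilde\theta_l=V$, so that $a_l\le\varepsilon/2$. The regret is then at least
$$\|a\|_{\xi'}^2-2\varepsilon a_l-\tfrac15\varepsilon\|a\|_{\xi'}+\varepsilon^2\ \ge\ 0.9\,a_l^2-2\varepsilon a_l+0.9\,\varepsilon^2\ \ge\ \varepsilon^2/8.$$

Integrating over $x$, we find a $\sigma$ for which the plug-in risk under $L^\sigma$ and $q_\sigma$ is at least $c_2\varepsilon^2/16\ge cN^{-2t}$. Comparison with (10) gives the ratio $c\,k_1^{2\beta}/\xi^2$, as required.

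*Small $k$.* If $k_1<C_2\xi$, then $k\wedge N\le C\xi$, and a constant ratio suffices. Take the loss $(y-a)^2$ with $a\in[0,1]$, which has order $1$. By (3), $R_n^*(L)\le Cn^{-2\beta}$.

For $p=1$ and $v=c\,n^{-\beta}(y-1/2)$ with $c$ small, the construction of Proposition 3.1 can be carried out inside $\mathcal Q$. Since $\Gamma(p,v)=2(\int yv)^2$, every predictor has maximal risk at least $cn^{-2\beta}$ over $\mathcal Q$. □

Theorems 3.3 and 4.1 prove (2). They also give the following exact order.

**Corollary 4.2.** *For continuous $F$ and $\nu=\delta_x$, we have $cN^{2\beta}\le\Pi_n(\infty)\le CN^{2\beta}$. For $s=t=2$, this order is $n^{2/15}$.*

**Remark 4.1.** The enlargement of the model cannot be dropped. Let $\nu=\delta_x$, and let $M$ be so large that $\mathcal D(\kappa,M/2)$ contains a density $p_0$ equal to $\kappa$ on $[0,1/2]$. If one took $\mathcal Q'=\mathcal Q$, the price would be at least $cN^{2\beta/3}$ already for $k=3$.

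Indeed, let an estimator achieve the factor $\Pi\ge1$. Cut $[0,1/2]$ into equal cells $I$ of length of order $1/N$. For $\eta\ge0$, consider the two-action loss

$$L(0,y)=0,\qquad L(1,y)=\mathbb I_I(y)/|I|-\kappa-\eta.$$

Always choosing action $0$ shows that $R_n^*(L)\le\eta$.

Add to $p_0$ a nonnegative bump on $I$, of width $N^{-t/s}$ in $u$, and remove its mass smoothly from a fixed interval on which $p_0>\kappa$. For $\varepsilon=cN^{-t}$ with $c$ small, this gives a member of $\mathcal Q$ whose average over $I$ at $x$ is $\kappa+\varepsilon$. Its sample law is equivalent to that under $p_0$, and within $1/4$ of it in total variation.

Taking $\eta=0$ shows that the estimated average over $I$ is almost surely at least $\kappa$. Taking $\eta=\varepsilon/(8\Pi)$ shows that it is below $\kappa+\eta$ with probability at most $1/4$ under the bump, hence at most $1/2$ under $p_0$. So, under $p_0$, the estimated probability of $[0,1/2]$ has bias at least $\eta/4$. The loss $(a-\mathbb I_{[0,1/2]}(y))^2$ now yields $\eta^2/16\le C\Pi n^{-2\beta}$, that is, $\Pi^3\ge cN^{2\beta}$.

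## 5 An illustration: point and interval prediction

The usual predictors come from losses of small order.

| Predictor | Loss | Order at most |
|---|---|---|
| Mean, quantile, expectile | $\phi(y-a)$ with $\phi$ convex | $1$ |
| Mode | $-\delta_a$ | $3$ |
| Modal interval of length $2d$ | $-\mathbb I_{[a-d,a+d]}(y)$ | $5$ |
| Set $\mathcal C$ of at most $j$ intervals, at density level $\tau$ | $\tau\,\mathrm{Leb}(\mathcal C)-\mathbb I_{\mathcal C}(y)$ | $4j+1$ |

By Theorem 3.3, all these predictors can be read off the same $\hat f$. For fixed $j$, each has maximal regret over $\mathcal Q$ at most $C(\ln n)^3R_n^*(L)$. The constant does not depend on $\phi$, $d$ or $\tau$, so these may vary with $n$.

Sets with a prescribed coverage, as considered in [8], can be read off $\hat f$ as well.

**Proposition 5.1.** *Let Assumption A hold and let $0<\alpha<1$. Let $\hat{\mathcal C}$ be a shortest union of at most $j$ closed intervals with probability $\alpha$ under $\hat f(\cdot|x)$. Let $\mathcal C$ be defined in the same way from $f(\cdot|x)$. Then*

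$$\Big|\int_{\hat{\mathcal C}}f(y|x)dy-\alpha\Big|+\big|\mathrm{Leb}(\hat{\mathcal C})-\mathrm{Leb}(\mathcal C)\big|\le C\zeta\Big(\frac{j\ln n}n\Big)^\beta.$$

*Proof.* For $j$ disjoint subintervals $J_i$ of $[0,1]$, we have $\sum_i|J_i|^{1-\beta}\le j^\beta$. By Theorem 2.1, the true and estimated probabilities of any such union differ by at most $\epsilon=C\zeta(j\ln n/n)^\beta$. This bounds the coverage error.

Both densities are at least $\kappa$. A deficit $\epsilon$ in probability can therefore be made up by lengthening the intervals by at most $\epsilon/\kappa$ in total. Applying this to each of the two sets bounds the difference of the lengths. □

For $s=t=2$ this rate is $(\ln n/n)^{2/5}$, while the rate for the density itself is $(\ln n/n)^{1/3}$. Conditional minimum volume sets are studied by Polonik and Yao [19], and the regression rate for coverage is obtained by Ohn [18], in both cases with procedures built for sets. Here it comes from the same density estimate that serves the other losses.

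## 6 Appendix

### 6.1 Interpolation inequalities and a deviation bound

We recall two standard inequalities. If $J$ is an interval of length $b$, then

$$\sup_J|\varphi^{(i)}|\le Cb^{-i}\Big(\sup_J|\varphi|+b^t[\varphi]_t\Big),\qquad0\le i\le r. \tag{11}$$

If $J$ is the union of $r+1$ consecutive intervals $I$ of length $b$, then

$$\sup_J|\varphi|\le C\Big(\max_I\frac1b\Big|\int_I\varphi\Big|+b^t[\varphi]_t\Big). \tag{12}$$

Both follow by subtracting a Taylor polynomial and using the equivalence of norms on polynomials of degree at most $r$. For (12), note that a polynomial with $r+1$ vanishing averages has $r+1$ zeros. We also use the elementary bound

$$[\varphi]_\alpha\le2\|\varphi\|_\infty^{1-\alpha}\|\varphi'\|_\infty^\alpha,\qquad0<\alpha\le1. \tag{13}$$

**Proposition 6.1.** *Let Assumption A hold. Let $|T|\le1$, $\int|T|\le w\le1$ and $\bar s<m\le n/2$, and put $\mu(u)=\int Tq(u,\cdot)$. There is a random variable $\bar T_m$ such that*

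$$|\bar T_m-\mu(F(x))|\le Cw(m/n)^s,\qquad|\bar T_m|\le\|\mu\|_\infty\sum_i|\omega_i|,$$

*and, for each $\lambda\ge1$, with probability at least $1-4e^{-\lambda}$,*

$$|\hat T_m-\bar T_m|\le C\big(\sqrt{w\lambda/m}+\lambda/m\big).$$

*Proof.* Put $u_0=F(x)$. Let $n'\ge n/2$ be the number of observations on the chosen side of $x$. Put $\delta=(1-u_0)/n'$ if this is the right side, and $\delta=-u_0/n'$ otherwise. Define

$$\bar T_m=\sum_i\omega_i\,\mu(u_0+i\delta).$$

The function $q$ is bounded and $s\ge1$. So $[\mu]_s\le Mw$, and by (11) the Lipschitz constant of $\mu$ is at most $Cw$. Taylor's formula and the moment conditions on the weights give the bound on the bias. The bound on $|\bar T_m|$ is immediate.

Let $U_{[i]}$ be the value of $F(X)$ attached to $Y_{[i]}$. Given $F_n(x)$, the $n'$ values of $F(X)$ on the chosen side form a uniform sample on the corresponding side of $u_0$. The Dvoretzky–Kiefer–Wolfowitz inequality [15] gives

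$$\max_i|U_{[i]}-u_0-i\delta|\le\sqrt{\lambda/n}$$

with probability at least $1-2e^{-\lambda}$. On this event,

$$\Big|\sum_i\omega_i\mu(U_{[i]})-\bar T_m\Big|\le Cw\sqrt{\lambda/n}\le C\sqrt{w\lambda/m}.$$

Given the covariates, the variables $\omega_iT(Y_{[i]})$ are independent and bounded by $C/m$. Their means are $\omega_i\mu(U_{[i]})$, and their variances sum to at most $Cw/m$. Bernstein's inequality concludes the proof. □

### 6.2 Two approximation propositions

The first proposition splits a function into pieces of controlled size. The second replaces the estimation error by a function which splits at a much smaller cost, and which leads to the same wrong preference between two actions.

**Proposition 6.2.** *Let $1/b$ be an integer, and put $\lambda=nb^{1+t/\beta}$. Cut $[0,1]$ into cells $I$ of length $b$, and let $I^+$ be the union of $I$ and its neighbours. Let $\int\Delta=0$ and $[\Delta]_t\le C$, and let $z_I>0$ satisfy $\sup_{I^+}|\Delta|\le z_Ib^t$. Let $n_j$ be the number of cells with $2^{j-1}<z_I\le2^j$. Then $\Delta=\sum_{j:\,n_j>0}v_j$, where $\int v_j=0$ and*

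$$\langle v_j\rangle\le C\big(1+2^j+2^j(\lambda n_j)^\beta\big).$$

*Proof.* Take a smooth partition of unity $(\chi_I)$, with $\chi_I$ supported in $I^+$ and $|\chi_I^{(i)}|\le Cb^{-i}$ for $i\le r+1$. By Leibniz's rule, (11) and (13), we have $[\chi_I\Delta]_t\le C(1+z_I)$.

Let $\tilde v_j$ be the sum of $\chi_I\Delta$ over the cells of class $j$. Each point lies in a bounded number of supports, so

$$[\tilde v_j]_t\le C(1+2^j),\qquad\|\tilde v_j\|_\infty\le2^jb^t,\qquad\|\tilde v_j\|_2^2\le3n_jb\,(2^jb^t)^2.$$

Put $v_j=\tilde v_j-\int\tilde v_j$. Centering leaves the seminorm unchanged, at most doubles the supremum norm, and does not increase the $L^2$ norm. The $v_j$ still sum to $\Delta$, because $\int\Delta=0$. Finally, $2+1/s=1/\beta$ gives

$$\big(n\|v_j\|_2^2\|v_j\|_\infty^{1/s}\big)^\beta\le C2^jb^t(n\,n_jb)^\beta=C2^j(\lambda n_j)^\beta.\qquad\square$$

**Proposition 6.3.** *There is a constant $\eta\in(0,1]$ with the following property. Let $p,\hat p\in\mathcal D$, and let $e=\hat p-p$ be $\lambda$-accurate. Let $\ell$ be a finite signed measure with at most $k<\infty$ monotone pieces, in the sense of Assumption B(ii). Then there is a finite sum $\Delta=\sum_jv_j$, with $\int v_j=0$, such that*

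$$\int\Delta\,d\ell\le\int e\,d\ell,\qquad p+(1+\eta)\Delta\in\mathcal D'',\qquad\sum_j\langle v_j\rangle\le C(\lambda k)^\beta\ln n.$$

*Proof.* Put $b=(\lambda/n)^{\beta/(t+\beta)}$, so that $\lambda=nb^{1+t/\beta}$.

If $b>1/(r+1)$, then $\lambda\ge cn$. In this case $\Delta=e$ will do, because $\langle e\rangle\le Cn^\beta$.

Otherwise, after increasing $\lambda$ by a bounded factor, we may assume that $1/b$ is an integer, at least $r+1$. By accuracy, (4) and (11),

$$\Big|\int_Je\Big|\le b^{t+\beta}|J|^{1-\beta},\qquad\|e^{(i)}\|_\infty\le Cb^{t-i}\quad(0\le i\le r). \tag{14}$$

Let $d(y)$ be the distance from $y$ to the set of endpoints of the pieces of $\ell$. Let $\Lambda\ge1$ be a large number. Until it is fixed, the constants do not depend on it.

- **Construction of $\Delta$**

On a piece of length at most $8\Lambda b$, put $\Delta=e$. Consider now a longer piece, and translate it to $(0,l)$. Let $\bar e$ be the average of $e$ over it, and put

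$$E(y)=\int_0^y(e-\bar e),\qquad W(y)=4b^{t+\beta}\Big(\frac{y(l-y)}l\Big)^{1-\beta}.$$

By (14), $|\bar e|\le b^{t+\beta}l^{-\beta}$. Since $E(0)=E(l)=0$, we may integrate from the nearer endpoint, and we get

$$|E|\le2b^{t+\beta}d^{1-\beta}\le W.$$

Also, $|W^{(i)}|\le Cb^{t+\beta}d^{1-\beta-i}$ for $i\le r+2$.

Choose a smooth function $\chi$ with values in $[0,1]$, equal to $1$ where $d\le\Lambda b$ and to $0$ where $d\ge2\Lambda b$, with $|\chi^{(i)}|\le C(\Lambda b)^{-i}$ for $i\le r+2$. Let $\sigma=1$ if the density $\ell_0$ of $\ell$ is nondecreasing on the piece, and $\sigma=-1$ otherwise. Define

$$V=(1-\chi)(\sigma W-E),\qquad\Delta=e+V'.$$

The function $V$ has compact support in the open piece, and $\sigma V\ge0$. Hence $\int V'=0$ and

$$\int V'\,d\ell=-\int V\,d\ell_0\le0,$$

where the second integral is a Stieltjes integral. Near the endpoints of the pieces, where $\ell$ may have atoms, we have $\Delta=e$. Summing over the pieces gives $\int\Delta=0$ and $\int\Delta\,d\ell\le\int e\,d\ell$.

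- **Smoothness of $p+\Delta$**

Write $\Delta=\chi e+Q$, where

$$Q=(1-\chi)(\sigma W'+\bar e)-\chi'(\sigma W-E).$$

On the short pieces, set $\chi=1$ and $Q=0$. Then $\chi$ is smooth on $[0,1]$, and $Q$ is $r+1$ times continuously differentiable there.

On the support of $Q$ we have $d\ge\Lambda b$. On the support of $\chi'$ we also have $d\le2\Lambda b$, so that $|E|\le W\le Cb^{t+1}\Lambda^{1-\beta}$ there. Moreover, (14) gives $|E^{(i)}|\le Cb^{t+1-i}$ for $1\le i\le r+1$. Leibniz's rule now yields

$$\|Q^{(i)}\|_\infty\le C\Lambda^{-\beta}b^{t-i},\qquad0\le i\le r+1.$$

By (13), it follows that $\|Q\|_\infty+[Q]_t\le C\Lambda^{-\beta}$.

Next, $p+\chi e=(1-\chi)p+\chi\hat p\ge\kappa$, and

$$(p+\chi e)^{(r)}=\big\{(1-\chi)p^{(r)}+\chi\hat p^{(r)}\big\}+\sum_{i=1}^r\binom ri\chi^{(i)}e^{(r-i)}.$$

Put $\alpha=t-r$. The $\alpha$-Hölder seminorm of the term in braces is at most

$$M+[\chi]_\alpha\|e^{(r)}\|_\infty\le M+C\Lambda^{-\alpha}.$$

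By (13) and (14), the seminorm of the remaining sum is at most $C/\Lambda$.

We can therefore fix $\Lambda$ so large that

$$p+\Delta\in\mathcal D\Big(\kappa-\frac{\kappa-\kappa'}4,\ M+\frac{M'-M}4\Big).$$

In particular $\|\Delta\|_\infty+[\Delta]_t\le C$. Hence $p+(1+\eta)\Delta\in\mathcal D''$ for a small constant $\eta$.

- **Size of $\Delta$**

Where $d\le4\Lambda b$, we have $|\Delta|\le Cb^t$. Elsewhere $\Delta=\sigma W'+\bar e$, so $|\Delta|\le Cb^{t+\beta}d^{-\beta}$. Thus

$$|\Delta(y)|\le Cb^t\big(1+d(y)/b\big)^{-\beta},\qquad y\in[0,1].$$

Apply Proposition 6.2 with $z_I=C(1+\inf_{I^+}d/b)^{-\beta}$. Since $b\ge1/n$, at most $C\ln n$ classes are nonempty, and each of them has $2^j\le C$.

A cell of class $j$ lies within $Cb\,2^{-j/\beta}$ of one of the at most $k+1$ endpoints, so $n_j\le Ck\,2^{-j/\beta}$. Therefore $\langle v_j\rangle\le C(\lambda k)^\beta$ for each class, and summing over the classes gives the last assertion. □
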